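\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,float,algorithm,algorithmic}
\usepackage[a4paper]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\mcS}{\mathcal S}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcK}{\mathcal K}
\newcommand{\eps}{\varepsilon}

\title{Sharper Bounds for Simple Strategy Iteration\\ on Turn-Based Deterministic Forward Games and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the simple strategy-iteration method on turn-based deterministic discounted games with $n$ states and $m$ actions. Mei, Sun and Ye proved that on forward games, where each directed cycle belongs to one player, the method stops after $O(n^3m^2\log^2n)$ iterations and $O(n^6m^4\log^4n)$ simplex pivot steps. For the same algorithm and every discount factor, we lower these bounds to $O(n^2m^{3/2}\log^{5/2}n)$ iterations and $O(n^3m^{5/2}\log^{7/2}n)$ pivot steps. The iteration bound is new even for one player, where it improves the $O(n^2m^2\log^2n)$ bound of Hansen, Kaplan and Zwick for Dantzig's rule on deterministic Markov decision problems. We also construct forward games that require $\Omega(nm^2)$ iterations, so the worst case over $n$-state forward games is $n^5$ up to logarithmic factors. Finally, we remove the forward assumption. If cycles can pass control to the two players at $p$ and $q$ states, respectively, then $O\bigl(\binom{p+q}{p}n^3m^2\log^2n\bigr)$ iterations suffice.
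\end{abstract}

\section{Introduction}

A Turn-Based Deterministic Game (TBDG) is a discounted zero-sum game, in the sense of Shapley \cite{shapley}, played on a directed graph. The owner of the current state picks an outgoing edge, its cost is paid, and play moves along it. When one player owns every state, the game is a deterministic Markov decision problem (MDP).

\begin{defi}[{\bf TBDG}]
A TBDG consists of a set $\mcS$ of $n$ states, partitioned into $\mcS^1$ and $\mcS^2$, a set $\mcA$ of $m$ actions, and a discount factor $\gamma\in(0,1)$. An action $a$ leads from a state $a^-$ to a state $a^+$ and has a real cost $c_a$. Every state has an outgoing action. Player $i$ controls $\mcA^i=\{a:a^-\in\mcS^i\}$. A play $a(0),a(1),\dots$ costs $\sum_{i\ge0}\gamma^ic_{a(i)}$, which Player 1 minimizes and Player 2 maximizes.
\end{defi}

\begin{defi}[{\bf Strategy profile and value vector}]
A strategy selects one action at each state of a player. A profile $\pi=(\sigma,\tau)$ consists of a strategy $\sigma$ of Player 1 and a strategy $\tau$ of Player 2. Its value $v^\pi_s$ is the cost of the play that starts at $s$ and follows $\pi$.
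\end{defi}

We regard a profile as a subgraph in which every state has out-degree one. Cycles are always simple and directed. A cycle is \emph{mixed} if it contains actions of both players.

\begin{defi}[{\bf TBDFG} \cite{msy}]
A Turn-Based Deterministic Forward Game is a TBDG whose graph has no mixed cycle.
\end{defi}

In one \emph{iteration} of the simple strategy-iteration method, Player 1 makes one simplex pivot by Dantzig's rule. Player 2 then pivots by the same rule until no improvement is left. We bound both the number of iterations and the total number of \emph{pivot steps} of the two players.

\subsection{Literature and background}

For a fixed discount factor, Ye \cite{ye} proved that Dantzig's rule and policy iteration are strongly polynomial on MDPs, and Scherrer \cite{scherrer} sharpened the bounds. Hansen, Miltersen and Zwick \cite{hmz} extended the analysis to two players, and Jia, Wen and Ye \cite{jwy} treated the single-pivot method studied here. For deterministic MDPs, Post and Ye \cite{py} obtained the bound $O(n^3m^2\log^2n)$, which does not depend on $\gamma$. They showed that $O(nm\log n)$ pivots create a cycle and that $O(n^2m\log n)$ pivots separate two such events. Hansen, Kaplan and Zwick \cite{hkz} improved the total to $O(n^2m^2\log^2n)$, which is to our knowledge the best previous bound. They also gave an $\Omega(n^2)$ lower bound for shortest paths.

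Mei, Sun and Ye \cite{msy} introduced TBDFGs and proved that the method, which makes no use of the forward structure, needs $O(n^3m^2\log^2n)$ iterations on them. Charging each response of Player 2 as a new MDP gives their main theorem, a bound of $O(n^6m^4\log^4n)$ pivot steps. Using \cite{hkz} for the responses lowers this to $O(n^5m^4\log^4n)$.

Some restriction on the game is necessary. Mei \cite{mei} and, independently, Qiao and Yao \cite{qy} found TBDGs on which the method takes $2^{\Omega(n)}$ iterations. Qiao and Yao also proved polynomial bounds for two classes with mixed cycles. Both classes limit the height of the condensation graph, so neither contains all TBDFGs. Recent preprints solve general TBDGs in strongly polynomial time by other algorithms; see, for example, \cite[Theorem 2]{lxf}. Our subject is the behavior of the classical pivoting method, and our contributions are the following.

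\begin{itemize}
\item On every TBDFG the method takes $O(n^2m^{3/2}\log^{5/2}n)$ iterations and $O(n^3m^{5/2}\log^{7/2}n)$ pivot steps (Theorem \ref{thm:main}). This improves the main theorem of \cite{msy} by a factor of more than $n^3m^{3/2}$, and the one-player bound of \cite{hkz} by a factor $\sqrt{m/\log n}$. The two main new steps are a bound of $O(n\sqrt m\log^{3/2}n)$ on the number of cycles created when $\gamma$ is close to one, and an amortized analysis of the responses.
\item There are TBDFGs that require $\Omega(nm^2)$ iterations (Theorem \ref{thm:lower}). For $m=\Theta(n^2)$ this matches our iteration bound up to a factor $O(\log^{5/2}n)$.
\item The method remains strongly polynomial when mixed cycles change hands at only $O(\log n)$ states, or enter the states of one of the players at only $O(1)$ places (Theorem \ref{thm:mixed}). The order $\log n$ cannot be increased.
\end{itemize}

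Subsection \ref{sec:prelim} fixes notation. Sections \ref{sec:alg}, \ref{sec:lower} and \ref{sec:mixed} prove the three theorems in turn, and Section \ref{sec:summary} gives a summary.

\subsection{Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$, $\eps=1-\gamma$, and $\|\cdot\|$ is the maximum norm. The \emph{scale} of a number $x>0$ is $\lfloor\log_2x\rfloor$. We write $a\in C$ and $s\in C$ for the actions and the states of a cycle $C$. The values on $C$ are the same in all profiles that contain $C$.

The reduced cost of an action $a$ with respect to $v\in\mathbb R^{\mcS}$ is
\[
r_a(v)=c_a+\gamma v_{a^+}-v_{a^-}.
\]
Thus $r_a(v^\pi)=0$ for $a\in\pi$. It is standard that $\tau$ is an optimal counter strategy against $\sigma$ if and only if $r_a(v^{(\sigma,\tau)})\le0$ on $\mcA^2$. The profile is optimal if, in addition, $r_a(v^{(\sigma,\tau)})\ge0$ on $\mcA^1$; see \cite{shapley,hmz}.

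For any vectors $v,w$, the difference $f=v-w$ satisfies
\begin{equation}\label{eq:edge}
f_{a^-}-\gamma f_{a^+}=r_a(w)-r_a(v).
\end{equation}
When $f\ge0$, the left side is at least $f_{a^-}-f_{a^+}$. Summing \eqref{eq:edge} around a cycle $C$ gives
\begin{equation}\label{eq:cycle}
\eps\sum_{s\in C}(v_s-w_s)=\sum_{a\in C}\bigl(r_a(w)-r_a(v)\bigr).
\end{equation}
Iterating \eqref{eq:edge} along the play $a(0),a(1),\dots$ of a profile $\pi$ from $s$ gives
\begin{equation}\label{eq:play}
v^\pi_s-w_s=\sum_{i\ge0}\gamma^ir_{a(i)}(w).
\end{equation}

\section{Simple strategy iteration and its complexity on TBDFGs}\label{sec:alg}

We analyze the algorithm of \cite{jwy} in the form used in \cite{msy}. Ties are broken arbitrarily.

\begin{algorithm}[H]
\caption{Simple strategy iteration}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A profile $(\sigma_0,\tau_{-1})$. Set $t=0$.
\STATE (Response.) Start from $(\sigma_t,\tau_{t-1})$. While an action of Player 2 has positive reduced cost with respect to the current values, pivot in one with the largest reduced cost. Call the result $\pi_t=(\sigma_t,\tau_t)$ and its value vector $v^t$.
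\STATE If no action of Player 1 has negative reduced cost, return $\pi_t$.
\STATE Choose $a_t\in\mcA^1$ minimizing $r_a(v^t)$, and put $s_t=a_t^-$ and $\Delta_t=-r_{a_t}(v^t)$. Pivot $a_t$ into $\sigma_t$ to obtain $\sigma_{t+1}$. Increase $t$ by one and go to Step 1.
\end{algorithmic}
\end{algorithm}

\emph{Iteration $t$} is the passage from $\pi_t$ to $\pi_{t+1}$. It consists of the pivot at $s_t$ and the response that follows.

\begin{rem}\label{rem:basic}
\begin{enumerate}[label=(\roman*)]
\item A response is itself a run of Algorithm \ref{alg} on a one-player game, and hence on a TBDFG. To see this, delete the unused actions of Player 1, negate all costs, and give every state to Player 1.
\item Among parallel actions, only one whose cost is best for its owner can be pivoted in, and copies with equal cost are interchangeable. It suffices to keep the initial actions and one best action for each ordered pair of states. We therefore assume $n\le m\le n^2+n$.
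\end{enumerate}
\end{rem}

By part (i) of the next lemma no profile repeats, so the algorithm stops at some time $T$ with the optimal value vector $v^*=v^T$. We write
\[
d^t=v^t-v^*\ge0,\qquad D_t=\|d^t\|,\qquad \rho_a=r_a(v^*).
\]
Thus $\rho_a\ge0$ on $\mcA^1$ and $\rho_a\le0$ on $\mcA^2$. The first two lemmas hold for every TBDG.

\begin{lemma}\label{lem:basic}
Let $t<u\le T$.
\begin{enumerate}[label=(\roman*)]
\item $v^{t+1}\le v^t$ and $v^{t+1}_{s_t}\le v^t_{s_t}-\Delta_t$.
\item Every cycle of $\pi_t$ that avoids $s_t$ is a cycle of $\pi_{t+1}$.
\item The vector $f=v^t-v^u$ satisfies $f_{a^-}-\gamma f_{a^+}\le\Delta_t$ for every action $a$ of $(\sigma_u,\tau_t)$.
\item $\eps D_t\le\Delta_t\le D_t$.
\item For fixed $u$, $j\in\mathbb Z$ and $y>0$, there are at most $2ny$ iterations $t<u$ for which $\|v^t-v^u\|$ has scale $j$ and is at most $y\Delta_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
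(i) Every $a\in\pi_{t+1}$ has $r_a(v^t)\le0$, and $r_{a_t}(v^t)=-\Delta_t$. Apply \eqref{eq:play}.

(ii) By \eqref{eq:play}, a pivot of Player 2 lowers no value and strictly raises the value of the pivoted state. The values on the cycle agree with $v^t$ when the response starts, and by (i) they are no larger when it ends. So no state of the cycle is pivoted.

(iii) By \eqref{eq:edge} the left side is $r_a(v^u)-r_a(v^t)$. This equals $-r_a(v^t)\le\Delta_t$ for $a\in\sigma_u$, and $r_a(v^u)\le0$ for $a\in\tau_t$.

(iv) For the first inequality apply (iii), with $u=T$, at a state where $d^t$ is largest. The second follows from (i).

(v) At the first such iteration, the entries of $v^t-v^u$ sum to less than $n2^{j+1}$. This sum never increases and stays nonnegative up to time $u$. By (i), each such iteration lowers it by at least $2^j/y$.
\end{proof}

The next lemma is the usual discount-dependent estimate \cite{ye,hmz,scherrer}.

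\begin{lemma}\label{lem:discount}
For each $t<T$ there is an action $a$ with $0<\rho_a\le D_t\le\rho_a/\eps$. Consequently $D_0,\dots,D_{T-1}$ have $O(m\log(2/\eps))$ different scales, and $T=O(nm\eps^{-1}\log(2/\eps))$.
\end{lemma}

\begin{proof}
Take $a\in\pi_t$ with the largest $\rho_a$. Then $\rho_a\le D_t$ by \eqref{eq:edge}, and $0<D_t\le\rho_a/\eps$ by \eqref{eq:play}. By Lemma \ref{lem:basic}(iv) and (v), each scale accounts for at most $2n/\eps$ iterations.
\end{proof}

As in \cite{py,msy}, we separate the iterations that create a cycle from the others. Iteration $t$ is \emph{closing} if $a_t$ lies on a cycle of $\pi_{t+1}$.

\subsection{Iterations that close a cycle}

A closing iteration makes little relative progress only if the sum of $\rho$ over the new cycle is much larger than $\Delta_t$. If this sum is spread over many actions, we charge the iteration to those actions. If it is concentrated on a few, we charge it to the many pairs of states that lie on opposite sides of them. The following lemma supplies these pairs. An \emph{arc} of a cycle is a path along the cycle between two distinct states.

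\begin{lemma}\label{lem:arcs}
Let the actions of a cycle of length $\ell$ carry nonnegative integers $z_1,\dots,z_\ell$ with sum at most $\ell/5$. Call an arc \emph{heavy} if the sum of its integers is at least its number of actions. Then there are at least $\frac12\sum_kz_k^2$ heavy arcs.
\end{lemma}

\begin{proof}
Extend $z$ periodically, and define $\phi:\mathbb Z\to\mathbb Z$ by $\phi(0)=0$ and $\phi(k)-\phi(k-1)=z_k-1$. Then $\phi$ falls by at most one per step, and $\phi(k)\to\mp\infty$ as $k\to\pm\infty$. Any $h\ge\ell$ consecutive terms of $z$ sum to at most $2h/5$. Hence heavy arcs correspond to pairs $i<j$ with $\phi(i)\le\phi(j)$, taken modulo a common shift by $\ell$.

Choose an index $k$ and integers $\alpha,\beta$ with $\phi(k-1)\le\alpha\le\beta\le\phi(k)$. For a given $k$ there are $z_k(z_k+1)/2$ choices. Let $i$ be the largest index below $k$ with $\phi(i)\ge\alpha$, and let $j\ge k$ be the smallest index with $\phi(j)\le\beta$. Since $\phi$ falls by at most one per step, $\phi(i)=\alpha$ and $\phi(j)=\beta$. So $(i,j)$ gives a heavy arc. The pair determines $\alpha$ and $\beta$. It also determines $k$, as the first index after $i$ at which $\phi\ge\alpha$. The construction commutes with the shift by $\ell$, so distinct choices with $1\le k\le\ell$ give distinct arcs.
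\end{proof}

\begin{lemma}\label{lem:closing}
Suppose the game is a TBDFG and $\eps\le1/(8n)$. Then there are $O(n\sqrt m\log^{3/2}n)$ closing iterations.
\end{lemma}

\begin{proof}
Let $t$ be closing, let $C_t$ be the cycle of $\pi_{t+1}$ through $a_t$, and let $\ell$ be its length. Put $R_t=\sum_{a\in C_t}\rho_a$. The cycle belongs to Player 1. So $\rho_a\ge0$ on it, and $r_a(v^t)=0$ for all its actions other than $a_t$. By \eqref{eq:cycle} and Lemma \ref{lem:basic}(iv),
\begin{equation}\label{eq:R}
R_t+\Delta_t=\eps\sum_{s\in C_t}d^t_s\le\ell\Delta_t\le n\Delta_t.
\end{equation}
Since $\gamma^n\ge1/2$, identity \eqref{eq:play} gives, for every $s\in C_t$,
\begin{equation}\label{eq:oncycle}
\frac{R_t}{2(1-\gamma^\ell)}\le d^{t+1}_s\le\frac{R_t}{1-\gamma^\ell},
\qquad
d^t_s-d^{t+1}_s\ge\frac{\Delta_t}{2(1-\gamma^\ell)}.
\end{equation}
If $R_t=0$, then $d^{t+1}_{s_t}=0$ and $s_t$ is never pivoted again. This happens at most $n$ times. From now on we consider only closing iterations with $R_t>0$, and we give each the weight $\omega_t=\min\{1,\Delta_t/R_t\}$.

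\medskip\noindent\emph{Step 1: a budget for each state.} We claim that for every state $s$ and every $\theta>0$,
\begin{equation}\label{eq:budget}
\sum_{t:\ s\in C_t,\ \theta\le R_t\le n^2\theta}\omega_t=O(\log n).
\end{equation}
By \eqref{eq:oncycle} and $\eps\le1-\gamma^\ell\le n\eps$, each iteration in the sum satisfies
\[
\theta/(2n)\le\eps d^{t+1}_s\le n^2\theta
\qquad\text{and}\qquad
d^t_s\ge(1+\omega_t/2)\,d^{t+1}_s\ge e^{\omega_t/3}d^{t+1}_s.
\]
As $d^t_s$ is nonincreasing in $t$, the weights other than the first sum to at most $3\ln(2n^3)$.

\medskip\noindent\emph{Step 2: charging actions.} Let $L_t=\{a\in C_t:\rho_a\ge R_t/(2n)\}$. These actions carry at least half of $R_t$. If $a\in L_t$, then $\rho_a\le R_t\le2n\rho_a\le n^2\rho_a$. Apply \eqref{eq:budget} with $s=a^-$ and $\theta=\rho_a$, and sum over $a$. This gives
\begin{equation}\label{eq:L}
\sum_t\omega_t|L_t|=O(m\log n).
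\end{equation}
In particular, $O(m\log n)$ closing iterations have $0<R_t<\Delta_t$. Let $J$ be the set of closing iterations with $R_t\ge\Delta_t$.

\medskip\noindent\emph{Step 3: charging pairs of states.} For $t\in J$, label each $a\in C_t$ by $z_a=\lfloor\rho_a/(5\Delta_t)\rfloor$. By \eqref{eq:R}, Lemma \ref{lem:arcs} applies. The set $H_t$ of heavy arcs therefore satisfies $|H_t|\ge\frac12\sum_{a\in C_t}z_a^2$.

For $\theta>0$, let $\mu_\theta(x,y)$ be the distance from $x$ to $y$ in the graph $(\mcS,\mcA^1)$, where action $a$ has length $1+\rho_a/\theta$. This function does not depend on the iteration, and it is nonincreasing in $\theta$. By \eqref{eq:edge},
\[
d^t_{a^-}-d^t_{a^+}=\rho_a-r_a(v^t)-\eps d^t_{a^+}.
\]
The right side is at most $\rho_a+\Delta_t$ for every $a\in\mcA^1$. By Lemma \ref{lem:basic}(iv) it is at least $\rho_a-\Delta_t$ for every $a\in C_t$. Consider a heavy arc from $x$ to $y$ with $h$ actions. The upper estimate gives $\mu_{\Delta_t}(x,y)\ge(d^t_x-d^t_y)/\Delta_t$, and the lower one gives $d^t_x-d^t_y\ge4h\Delta_t$. On the other hand, the arc itself and \eqref{eq:R} show that $\mu_{n\Delta_t}(x,y)\le h+1\le2h$. If $i$ is the scale of $h$, then
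\begin{equation}\label{eq:cross}
\mu_{n\Delta_t}(x,y)<2^{i+2}\le\mu_{\Delta_t}(x,y).
\end{equation}

For each heavy arc, charge $\omega_t$ to its triple $(x,y,i)$. Different arcs of $C_t$ have different triples. If $t$ and $t'$ charge the same triple, then \eqref{eq:cross} and monotonicity give $\Delta_{t'}<n\Delta_t$. Let $\theta$ be the smallest $\Delta_t$ among the iterations that charge a given triple. By \eqref{eq:R}, they all satisfy $\theta\le R_t\le n^2\theta$, and they all have $x\in C_t$. By \eqref{eq:budget} the triple receives $O(\log n)$ in total. There are $O(n^2\log n)$ triples, so
\begin{equation}\label{eq:H}
\sum_{t\in J}\omega_t|H_t|=O(n^2\log^2n).
\end{equation}

\medskip\noindent\emph{Step 4: combining the charges.} For $t\in J$, the Cauchy--Schwarz inequality gives
\[
\frac{R_t}2\le\sum_{a\in L_t}\rho_a\le5\Delta_t\sum_{a\in L_t}(1+z_a)\le5\Delta_t\Bigl(|L_t|+\sqrt{2|L_t||H_t|}\Bigr).
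\]
Hence $1\le10\,\omega_t|L_t|+10\sqrt{2\,\omega_t|L_t|\cdot\omega_t|H_t|}$. Sum over $J$ and apply Cauchy--Schwarz again, with \eqref{eq:L} and \eqref{eq:H}. We obtain
\[
|J|=O\Bigl(m\log n+\sqrt{m\log n\cdot n^2\log^2n}\Bigr)=O(n\sqrt m\log^{3/2}n),
\]
where the last step uses $m=O(n^2)$.
\end{proof}

Step 3 is similar in spirit to the analysis of greedy shortcutting in directed graphs, where one added edge shortens quadratically many distances \cite{brr}.

\subsection{Iterations between new cycles}

The next lemma adapts to games the trade-off of Hansen, Kaplan and Zwick \cite{hkz}: either the values fall quickly, or many actions are about to be excluded. It holds for every TBDG. We allow nonconsecutive iterations because Section \ref{sec:mixed} needs them.

\begin{lemma}\label{lem:segment}
Let $\eps\le1/(8n)$, $u\le T$ and $I\subseteq\{0,\dots,u-1\}$, and let $\mcK$ be a family of at most $n$ cycles. Suppose that for every $t\in I$,
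\begin{enumerate}[label=(\alph*)]
\item $v^t=v^u$ on every cycle of $(\sigma_u,\tau_t)$, and
\item $v^t=v^u$ on every cycle of $\pi_t$ that is not in $\mcK$.
\end{enumerate}
Then $|I|=O(nm\log n)$. Moreover, (a) alone implies $\|v^t-v^u\|\le n\Delta_t$.
\end{lemma}

\begin{proof}
Put $\kappa_a=|r_a(v^u)|$ for $a\in\mcA$. For $C\in\mcK$ put $\kappa_C=\max_{s\in C}(v^\pi_s-v^u_s)$, where $\pi$ is any profile containing $C$. Let $N_j$ be the number of members of $\mcA\cup\mcK$ whose $\kappa$ lies in $[2^j/(8n),2^{j+1}]$. Then $\sum_jN_j=O(m\log n)$.

Fix $t\in I$. Let $f=v^t-v^u\ge0$, let $F=\|f\|>0$, and let $j$ be the scale of $F$. Follow $(\sigma_u,\tau_t)$ from a state where $f=F$. By (a), the play reaches a state with $f=0$ in fewer than $n$ steps. By Lemma \ref{lem:basic}(iii), $f$ falls by at most $\Delta_t$ in each step. So $F\le n\Delta_t$, and the intervals $[f_s-\Delta_t,f_s]$, $s\in\mcS$, cover $[0,F]$.

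For $a\in\pi_t$, identity \eqref{eq:edge} gives $\kappa_a\le F$ and $|f_{a^-}-f_{a^+}|\le\kappa_a+\eps F$. Delete from $\pi_t$ the actions with $\kappa_a>F/(8n)$. Along each remaining action, $f$ changes by at most $F/(4n)$. Thus each weakly connected component of the remaining graph has its $f$-values in an interval, and these intervals have total length at most $F/4$. Suppose $g$ components contain a state with $f\ge F/2$. Their intervals, each extended downward by $\Delta_t$, cover $[F/2,F]$. Hence $F/2\le F/4+g\Delta_t$.

Each of these $g$ components contains either the initial state of a deleted action or a cycle $C$ of $\pi_t$. In the second case $f\ge F/4$ on $C$, so $C\in\mcK$ by (b), and $F/4\le\kappa_C\le F$. Therefore $g\le N_j$ and $F\le4N_j\Delta_t$. Lemma \ref{lem:basic}(v) now gives $|I|\le\sum_j8nN_j=O(nm\log n)$.
\end{proof}

\subsection{Pivot steps of Player 2}

In this subsection the game is a TBDFG. The response in iteration $t$ starts from $\hat\pi_t=(\sigma_{t+1},\tau_t)$, whose value vector we denote by $\hat v^t$. Call iteration $t$ \emph{regular} if every cycle of $\pi_{t+1}$ is a cycle of $\hat\pi_t$. Every value vector $w$ met during the response satisfies $\hat v^t\le w\le v^{t+1}$. So in a regular iteration,
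\begin{equation}\label{eq:regular}
w=v^{t+1}\quad\text{on every cycle of }\pi_{t+1}.
\end{equation}

\begin{lemma}\label{lem:regular}
All but at most $n$ iterations are regular. If $\eps\le1/(8n^2)$, the response in a regular iteration takes $O(nm\log n)$ pivot steps.
\end{lemma}

\begin{proof}
If iteration $t$ is not regular, then $\pi_{t+1}$ has a cycle of Player 2 that is not in $\pi_t$. By Lemma \ref{lem:basic}(ii) this cycle stays until the end, and $\pi_T$ has at most $n$ cycles.

View a regular response as a one-player run, as in Remark \ref{rem:basic}(i), and apply Lemma \ref{lem:segment} to all its pivots, with $u$ its final time. Condition (a) is \eqref{eq:regular}. Hence $\|v^{t+1}-w\|\le n\delta$ at each step, where $\delta$ is the reduced cost of the entering action. A pivot that created a cycle of length $\ell$ would raise the value of the pivoted state by $\delta/(1-\gamma^\ell)\ge\delta/(n\eps)>n\delta$, which is impossible. So (b) holds with $\mcK$ the family of cycles of $\hat\pi_t$.
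\end{proof}

For larger $\eps$, a response may create cycles and break them again. We show that it can be slow only if many states are already close to their optimal values. Suppose the play of $\pi_t$ from a state $x$ reaches $s_t$, for the first time after $h_t(x)$ steps. Define
\[
\theta_t(x)=\gamma^{h_t(x)}\eps D_t,
\]
and let $B_t$ be the set of all such states $x$ with $d^{t+1}_x\le\theta_t(x)/2$.

\begin{lemma}\label{lem:response}
If $\eps\ge1/(8n^2)$, the response in a regular iteration $t$ takes $O\bigl((1+|B_t|)\,nm\log n\bigr)$ pivot steps.
\end{lemma}

\begin{proof}
Put $\eta=\eps^3/(4n)$. For $a\in\sigma_{t+1}\cup\mcA^2$ put $\kappa_a=-r_a(v^{t+1})\ge0$. Consider a step of the response with current profile $\pi$, value vector $w$, and entering reduced cost $\delta$. Let $f=v^{t+1}-w\ge0$ and $F=\|f\|>0$. By \eqref{eq:edge},
\begin{equation}\label{eq:hybrid}
f_{a^-}-\gamma f_{a^+}=\kappa_a\quad(a\in\pi),
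\qquad
f_{a^-}-\gamma f_{a^+}\le\delta,\ \ \kappa_a=0\quad(a\in\pi_{t+1}).
\end{equation}
Let $X=B_t\cup\{a^-:a\in\pi,\ \kappa_a>\eta F\}$. We claim that $F\le4|X|\delta$.

Suppose not. Start at a state where $f=F$, and follow the profile that agrees with $\pi_{t+1}$ on $X$ and with $\pi$ elsewhere. By \eqref{eq:hybrid}, $f$ falls by at most $n\eta F+|X|\delta\le F/2$ before a state repeats. So the play ends in a cycle $C$ on which $f\ge F/2$ and $\kappa_a\le\eta F$. By \eqref{eq:regular}, $C$ is not a cycle of $\pi_{t+1}$. Since $\pi$ and $\pi_{t+1}$ agree on $\mcS^1$, the cycle contains an action of Player 2. By the forward property it belongs entirely to Player 2. Thus $\rho_a\le0$ on $C$, and \eqref{eq:cycle} gives
\[
\eps\sum_{x\in C}d^{t+1}_x=\sum_{a\in C}(\rho_a+\kappa_a)\le n\eta F.
\]
Let $x\in C$. Then $F/2\le f_x\le v^t_x-\hat v^t_x$. The only action of $\hat\pi_t$ with $r_a(v^t)\ne0$ is $a_t$. So by \eqref{eq:play} the play of $\hat\pi_t$ from $x$ reaches $s_t$. Up to that point it is also the play of $\pi_t$, and
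\[
F/2\le\gamma^{h_t(x)}\Delta_t/\eps\le\theta_t(x)/\eps^2,
\]
where we used $\Delta_t\le D_t$. The last two displays give $d^{t+1}_x\le2n\eta\,\theta_t(x)/\eps^3=\theta_t(x)/2$. So every state of $C$ lies in $B_t\subseteq X$. Then $C$ is a cycle of $\pi_{t+1}$, a contradiction. This proves the claim.

Let $N_j$ be the number of actions with $\kappa_a\in[\eta2^j,2^{j+1}]$, so that $\sum_jN_j=O(m\log n)$. By \eqref{eq:hybrid} we have $\kappa_a\le F$ on $\pi$. So $|X|\le|B_t|+N_j$ when $F$ has scale $j$. Now apply Lemma \ref{lem:basic}(v) and Lemma \ref{lem:discount} to the response. The first shows that at most $8n(|B_t|+N_j)$ steps have scale $j$, and the second shows that $O(m\log n)$ scales occur. Summing over these scales completes the proof.
\end{proof}

\begin{lemma}\label{lem:amortize}
If $1/(8n^2)\le\eps\le1/(2\sqrt n)$, then $\sum_{t<T}|B_t|=O(n^{5/2}m)$.
\end{lemma}

\begin{proof}
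Fix states $x$ and $s$, and let $t_1<t_2<\cdots$ be the iterations with $s_t=s$ and $x\in B_t$. It suffices to show that there are $O(m\sqrt n)$ of them.

Let $t<u$ be two of these iterations, and put $f=v^t-v^u$. Follow $\pi_u$ from $x$ up to the first state $y$ that equals $s_{t'}$ for some $t\le t'<u$. This takes at most $h_u(x)$ steps, because $s=s_t$ is such a state. Each action $a$ traversed lies in $\sigma_t\cup\mcA^2$, so $r_a(v^t)\le0=r_a(v^u)$. By \eqref{eq:edge}, $f_{a^-}\ge\gamma f_{a^+}$. Lemma \ref{lem:basic}(i) and (iv) give $f_y\ge\Delta_{t'}\ge\eps D_u$. Hence
\[
d^t_x\ge f_x\ge\gamma^{h_u(x)}\eps D_u=\theta_u(x).
\]
For $j\ge i+2$ it follows that
\[
\theta_{t_j}(x)\le d^{\,t_{i+1}}_x\le d^{\,t_i+1}_x\le\theta_{t_i}(x)/2.
\]
So each scale occurs at most twice in the sequence $\theta_{t_1}(x),\theta_{t_2}(x),\dots$. By Lemma \ref{lem:discount}, every term lies in one of at most $m$ intervals $[\gamma^n\eps\rho_a,\rho_a]$ with $\rho_a>0$. Each interval meets $O(n\eps+\log(2/\eps))=O(\sqrt n)$ scales.
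\end{proof}

\subsection{Improved strongly polynomial complexity}

We can now prove the main result.

\begin{thm}\label{thm:main}
On every TBDFG, for every $\gamma\in(0,1)$, every initial profile and every way of breaking ties, Algorithm \ref{alg} stops after
\begin{enumerate}[label=(\roman*)]
\item $O(n^2m^{3/2}\log^{5/2}n)$ iterations, and
\item $O(n^3m^{5/2}\log^{7/2}n)$ pivot steps of the two players together.
\end{enumerate}
In particular, the simplex method with Dantzig's rule solves every deterministic MDP with a uniform discount in $O(n^2m^{3/2}\log^{5/2}n)$ pivot steps.
\end{thm}

\begin{proof}
(i) If $\eps>1/(8n)$, Lemma \ref{lem:discount} gives $T=O(n^2m\log n)$. Let $\eps\le1/(8n)$, and let $I=\{t_0,\dots,u-1\}$ contain no closing iteration. Between times $t_0$ and $u$, no cycle of Player 1 is created. By Lemma \ref{lem:basic}(ii), no cycle of Player 2 is destroyed.

Let $t\in I$. By the forward property, a cycle of $(\sigma_u,\tau_t)$ is either a cycle of Player 1 in $\pi_u$ or a cycle of Player 2 in $\pi_t$. In both cases it is common to $\pi_t$ and $\pi_u$, so condition (a) of Lemma \ref{lem:segment} holds. Every cycle of $\pi_t$ is a cycle of $\pi_{t_0}$ or of $\pi_u$, so (b) holds with $\mcK$ the family of cycles of $\pi_{t_0}$. Hence $|I|=O(nm\log n)$. Together with Lemma \ref{lem:closing}, this proves (i) and the statement on MDPs.

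(ii) If $\eps>1/(2\sqrt n)$, Lemma \ref{lem:discount} bounds both $T$ and the length of each response by $O(n^{3/2}m\log n)$. The total is then $O(n^3m^2\log^2n)$.

Let $\eps\le1/(2\sqrt n)$. By (i) and Remark \ref{rem:basic}(i), the initial response and the responses in the at most $n$ irregular iterations take $O(n^3m^{3/2}\log^{5/2}n)$ pivot steps together. For the regular iterations, use Lemma \ref{lem:regular} if $\eps\le1/(8n^2)$, and Lemmas \ref{lem:response} and \ref{lem:amortize} otherwise. They take
\[
O\bigl((T+n^{5/2}m)\,nm\log n\bigr)=O(n^3m^{5/2}\log^{7/2}n)
\]
pivot steps, where we used (i) and $n\le m$.
\end{proof}

\section{A lower bound for TBDFGs}\label{sec:lower}

We next show that Theorem \ref{thm:main}(i) is nearly tight on dense games. Fix integers $1\le b\le k$. The game has three layers. Two \emph{clocks} overtake each other $\Theta(bk)$ times. Every second overtaking restarts four \emph{generators}, which then run through $\Theta(bk)$ stages. In $bk$ of these stages, each of $k$ \emph{followers} must switch.

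The \emph{gain} of an action is minus its reduced cost, and an action is \emph{free} if its cost is zero. We compute gains as $\eps\to0$ with $b$ and $k$ fixed. There are finitely many profiles, so all the strict comparisons below hold simultaneously when $\eps$ is small enough.

\subsection{The clocks}

Put $\lambda=7k$. For $\iota\in\{0,1\}$, clock $\iota$ has its own states $y_0,\dots,y_{6k}$ and $z_1,\dots,z_b$, all owned by Player 1. We call $y_0$ its \emph{hub}. There are free actions $y_l\to y_{l-1}$ for $l\ge1$, and $y_0\to z_i$ for all $i$. An action $z_i\to y_{\ell-2}$ of cost $\eps\ell W$ is said to have \emph{length} $\ell$ and \emph{level} $W$. It lies on a unique cycle, which has $\ell$ actions. The value of the hub on this cycle tends to $W$. The state $z_i$ has the following actions:
\begin{itemize}
\item a \emph{parking} action, of length $k+i$ and level $0$;
\item for $1\le j\le k$, an action $(i,j)$ of length $6k-j$ and level $\lambda^{2(bk-r)+\iota+1}$, where $r=(i-1)k+j$.
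\end{itemize}
The clock is in \emph{position} $(i,j)$ if the hub selects $z_i$, the state $z_i$ selects $(i,j)$, and all other $z_{i'}$ are parked. Both clocks start in position $(1,1)$. The \emph{level of a clock} is the level of the action on its current cycle, and a \emph{tick} is a pivot that changes it. No action leaves a clock, so its gains do not depend on the rest of the game.

\begin{lemma}\label{lem:clock}
For small $\eps$, clock $1$ ticks $bk-1$ times. The levels $W^0,W^1\ge\lambda$ of the two clocks satisfy $W^1=\lambda W^0$ just before each of these ticks and $W^1=W^0/\lambda$ just after it.
\end{lemma}

\begin{proof}
Consider one clock, with current level $W$. Give an action $a$ of length $\ell_a$ and level $W_a$ the score $\psi(a)=\ell_a(1-W_a/W)$. Then
\[
c_a+\gamma v_{a^+}=\eps\ell_aW_a+\gamma^{\ell_a-1}v_{y_0}=v_{y_0}+\eps W(1-\psi(a))+o(\eps).
\]
Measure gains in units of $\eps W$ and pass to the limit. Replacing $a$ by $a'$ at a state $z_i$ has gain $\psi(a')-\psi(a)$. Moving the hub to a state that selects $a$ has gain $\psi(a)$. The action on the current cycle has score $0$, and actions of higher level have negative scores. An action of lower positive level has its score in $(\ell_a-1,\ell_a)$. The parking action of $z_i$ has score $k+i\le2k$.

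In position $(i,j)$ with $j<k$, the action $(i,j+1)$ has gain above $6k-j-2\ge5k-1$. All other actions at $z_i$ have gain below $6k-j-2$, and all gains at other states are below $5k-1$. So the next pivot in this clock leads to position $(i,j+1)$.

In position $(i,k)$ with $i<b$, the action $(i+1,1)$ has gain above $5k-i-3\ge2k$, and no other gain exceeds $5k-i-3$. After this pivot, moving the hub to $z_{i+1}$ has gain above $6k-2$, while all other gains are below $5k$. After that tick, parking is the best action at $z_i$. In the new units its gain exceeds $5k(\lambda^2-1)$, while the gains at other states are below $6k$. These three pivots lead to position $(i+1,1)$.

So each clock runs through its $bk$ levels in order, and each tick divides its level by $\lambda^2$. A tick has gain below $6k\eps W$, while a clock that is not yet at its last level has an action of gain above $\eps W$. Since $\lambda>6k$, the lower clock cannot tick while the higher one has a tick left. Initially $W^1=\lambda W^0$. Hence the clocks tick alternately, beginning with clock $1$.
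\end{proof}

\subsection{The generators and the followers}

A generator is attached to an existing state $w_0$, its \emph{base}, and has a parameter $\beta\in\{1,1/4\}$. Put
\[
\alpha_{j,i}=\beta\,16^{-j(b+1)-i}\qquad(0\le j\le k,\ 0\le i\le b).
\]
The generator has the following states.
\begin{itemize}
\item For $0\le j<k$, a state $w_{j+1}$ of Player 1. It has a \emph{direct} action to $w_j$ of cost $\alpha_{j,0}$, and a free action to $g_j$.
\item For $0\le j<k$, a \emph{gate} $g_j$ of Player 2, with free actions to $w_j$ and to the hub of clock $1$.
\item For $1\le i\le b$, a state $x_i$ of Player 1. For each $0\le j\le k$ it has an action to $w_j$ of cost $\alpha_{j,i}$.
\item An \emph{output} state of Player 2, with free actions to $x_1,\dots,x_b$.
\end{itemize}
There are two \emph{left} generators with $\beta=1$ and two \emph{right} generators with $\beta=1/4$. On each side, the first generator is based at the hub of clock $0$, and the second at the output of the first. Finally, there are $k$ followers owned by Player 1. Each has two free actions, to the outputs of the second left and the second right generator. The initial actions outside the clocks are arbitrary.

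All cycles lie in the clocks, so the game is a TBDFG. Outside the clocks, the limiting values are obtained from $W^0$ and $W^1$ by undiscounted backward induction, with Player 2 maximizing. In the rest of this section, values and gains mean these limits. All gains in the clocks tend to zero. So whenever some limiting gain is positive, the algorithm chooses an action whose limiting gain is largest.

For $0\le j<k$ and $0\le i\le b$, define the \emph{move} $(j,i)$ of a generator as follows. If $i=0$, it switches $w_{j+1}$ to its gate. If $i\ge1$, it switches $x_i$ from $w_j$ to $w_{j+1}$. A generator is in \emph{stage} $0$ if $w_1,\dots,w_k$ use their direct actions and every $x_i$ selects $w_0$. It is in stage $r$ if the first $r$ moves, in lexicographic order, have been made from stage $0$. The \emph{excess} of one of its states is the value of that state minus the value of the base.

\begin{lemma}\label{lem:generator}
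At every tick of clock $1$, all four generators are in stage $0$. Moreover, let $W^1<W^0$, and let a generator be in stage $r=j(b+1)+i$ with $0\le i\le b$. Then:
\begin{enumerate}[label=(\roman*)]
\item the excess of its output is at most $\beta16^{-r}$, with equality if $i\ge1$;
\item if $j<k$, its unique pivot of largest gain is the move $(j,i)$, and this gain lies between $\frac{15}{16}\beta16^{-r}$ and $\beta16^{-r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Just before a tick of clock $1$, no gain is positive, and $W^1>W^0+3$ by Lemma \ref{lem:clock}. Take a generator whose base has value at most $W^0+1$. Every gate has value at least $W^1$, and $\sum_j\alpha_{j,0}<2$. By induction on $j$, every $w_{j+1}$ therefore uses its direct action. Then $w_1,\dots,w_k$ have excess at least $\alpha_{0,0}$, which exceeds $\alpha_{0,i}$ for $i\ge1$. So every $x_i$ selects $w_0$. The output has excess $\alpha_{0,1}<1$, so this argument applies first to the first generator of each side and then to the second.

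Now let $W^1<W^0$. By backward induction, all values outside the clocks are at least $W^0$. So each gate $g_l$ has the value of $w_l$.

Suppose $i=0$. Then $w_0,\dots,w_j$ have excess $0$, and each $x_{i'}$ has excess $\alpha_{j,i'}$. This gives (i). The gate action at $w_{l+1}$ has gain $\alpha_{l,0}$ for $l\ge j$, and no gain at $x_{i'}$ exceeds the excess of $x_{i'}$. This gives (ii).

Suppose $i\ge1$. Then $w_0,\dots,w_{j+1}$ have excess $0$, and the later states $w_l$ have excess at least $\alpha_{j+1,0}>\alpha_{j+1,i}$. So the best action at $x_i$ leads to $w_{j+1}$, and its gain is $\alpha_{j,i}-\alpha_{j+1,i}$. The state $x_i$ has excess $\alpha_{j,i}$. The excesses and gains at the other states $x_{i'}$, and the gains at the states $w_l$, are at most $\alpha_{j,i}/16$. This gives both (i) and (ii).
\end{proof}

\begin{thm}\label{thm:lower}
For all $1\le b\le k$ there are a TBDFG with $n=\Theta(k)$ states and $m=\Theta(bk)$ actions and an initial profile from which Algorithm \ref{alg} takes at least $(bk-1)bk^2=\Omega(nm^2)$ iterations, however ties are broken. Consequently, the largest number of iterations on a TBDFG with $n$ states is $\Omega(n^5)$ and $O(n^5\log^{5/2}n)$.
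\end{thm}

\begin{proof}
Take the game above with $\eps$ small, and consider the pivots after one of the $bk-1$ ticks of clock $1$. By Lemma \ref{lem:generator}, all generators complete their moves before the next pivot in a clock. The moves are made in order of gain. Thus, for $r=0,1,\dots$, both left generators leave stage $r$, and then both right generators do. Pivots of the followers do not affect the generators.

Fix one of the $bk$ stages $r=j(b+1)+i$ with $j<k$ and $i\ge1$, and put $\alpha=16^{-r}$. When the first left generator is about to leave stage $r$, the largest gain in the game is at most $\alpha$. The two successors of a follower then have values $W^0+2\alpha$ on the left and $W^0+\alpha/2$ on the right. A follower pointing left would have gain $3\alpha/2$. So all followers point right.

When the first right generator is about to leave stage $r$, the largest gain is at most $\alpha/4$. The left successor now has value at most $W^0+\alpha/8$, and the right one still has value $W^0+\alpha/2$. A follower pointing right would have gain at least $3\alpha/8$. So all followers point left, and at least $k$ iterations have taken place in between.

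This gives $(bk-1)\cdot bk\cdot k$ iterations. For the last statement take $b=k$, adding isolated states with self-loops if needed, and use Theorem \ref{thm:main}(i) with Remark \ref{rem:basic}(ii).
\end{proof}

\section{Games with mixed cycles}\label{sec:mixed}

We finally consider arbitrary TBDGs. The relevant parameter is the number of states at which a cycle can change hands.

\begin{defi}[{\bf Entry state}]
A state $s$ is an entry state if $s=a^+$ for an action $a$ that lies on a cycle of the game graph and belongs to the player who does not own $s$. Let $p$ and $q$ be the numbers of entry states in $\mcS^1$ and $\mcS^2$.
\end{defi}

A game is forward exactly when $p=q=0$. Already for $p=q=1$, the graph may be strongly connected, with arbitrarily many states and choices for both players.

On a mixed cycle, the numbers $\rho_a$ can have both signs. We handle the resulting cancellation with a version of Goemans's bound on geometric sequences of subset sums; see \cite{radzik,ggj}.

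\begin{lemma}\label{lem:scales}
In every TBDG, the numbers $D_0,\dots,D_{T-1}$ have $O(m\log n)$ different scales.
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_N$ be positive subset sums of $(\rho_a)_{a\in\mcA}$ with $y_{i+1}\le y_i/m$. The $m^N$ numbers $\sum_iz_iy_i$ with $z_i\in\{0,\dots,m-1\}$ are distinct. Each is a combination of the $\rho_a$ with integer coefficients in $[0,Nm)$. So $m^N\le(Nm)^m$, that is, $m^{N/m-2}\le N/m$. This forces $N\le4m$. Choosing the $y_i$ greedily from the top, we cover all positive subset sums by at most $4m$ intervals $(y_i/m,y_i]$.

Fix $t<T$. Let $y=\max_{a\in\pi_t}\rho_a$, so that $0<y\le D_t$ as in Lemma \ref{lem:discount}. Let $y'$ be the largest sum of $d^t$ over the states of a cycle of $\pi_t$. Then $y'\le nD_t$, and $\eps y'$ is a subset sum by \eqref{eq:cycle}. Applying \eqref{eq:edge} along a play until it reaches its cycle gives $D_t\le ny+y'$. Hence $D_t$ is within a factor $n+1$ of $\max\{y,y'\}$. So all the $D_t$ lie in $8m$ intervals, each with endpoints in ratio at most $m(n+1)^2$.
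\end{proof}

A \emph{block} is an interval of times $t$ during which the family of cycles of $\pi_t$ does not change.

\begin{lemma}\label{lem:blocks}
In every TBDG, the times $0,\dots,T$ can be partitioned into $O(n^2m\log n)$ blocks.
\end{lemma}

\begin{proof}
We first divide time into \emph{epochs}. The first begins at time $0$. If an epoch begins at $t_0$, the next begins at the first time $u$ at which $\pi_u$ has a cycle $C$ through one of $s_{t_0},\dots,s_{u-1}$, provided that there is such a time.

Let $t\in[t_0,u)$ be the last iteration before $u$ with $s_t\in C$. Then $a_t\in C$, and all other actions of $C$ lie in $\sigma_t\cup\mcA^2$. By \eqref{eq:cycle} and Lemma \ref{lem:basic}(iv),
\[
\eps\sum_{s\in C}(v^t_s-v^u_s)=-\sum_{a\in C}r_a(v^t)\ge\Delta_t\ge\eps D_t.
\]
So the sum of the entries of $d$, which is at most $nD_t$ at time $t$, falls by at least $D_t$ between $t$ and $u$. The intervals $[t,u)$ of different epochs are disjoint. Hence at most $2n$ epochs share the scale of $D_t$, and by Lemma \ref{lem:scales} there are $O(nm\log n)$ epochs.

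By Lemma \ref{lem:basic}(ii), iteration $t$ can destroy only the cycle through $s_t$. If there is such a cycle, then $s_t$ has not been pivoted earlier in the epoch. So at most $n$ cycles are destroyed during an epoch. A profile has at most $n$ cycles, so at most $2n$ are created. Each epoch therefore splits into at most $3n+1$ blocks.
\end{proof}

Within a block, $(\sigma_u,\tau_t)$ may have a mixed cycle that occurs in neither $\pi_t$ nor $\pi_u$. This is the obstacle to applying Lemma \ref{lem:segment}. We control it by the rank of a matrix of determinants, a device related to the rank-based and determinant methods for connectivity problems \cite{bckn}.

\begin{lemma}\label{lem:rank}
If $\eps\le1/(8n)$, every block has $O\bigl(\binom{p+q}{p}nm\log n\bigr)$ elements.
\end{lemma}

\begin{proof}
Let $J$ be a block, and let $Z$ be the set of states on its cycles. The actions selected on $Z$ are the same throughout $J$. For $t,u\in J$, define a $0/1$ matrix $Q^{t,u}$ indexed by states. Its $(x,y)$ entry is $1$ if $x\notin Z$ and the action of $(\sigma_u,\tau_t)$ at $x$ leads to $y$ and lies on a cycle of the game graph. Put
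\[
M(t,u)=\det(\mathrm{Id}-Q^{t,u}).
\]
If $(\sigma_u,\tau_t)$ has a cycle that avoids $Z$, the corresponding rows of $\mathrm{Id}-Q^{t,u}$ sum to zero, and $M(t,u)=0$. Otherwise $Q^{t,u}$ is nilpotent, $M(t,u)=1$, and all cycles of $(\sigma_u,\tau_t)$ lie in $Z$. In particular, $M(t,t)=1$.

The rows indexed by $\mcS^1$ depend only on $u$, and the others only on $t$. Laplace expansion along the rows $\mcS^1$ writes $M(t,u)$ as a sum over the column sets $Y$ of size $|\mcS^1|$. Each term is a function of $u$ times a function of $t$. The column of a state that is not an entry state vanishes in the rows of the other player. So a term can be nonzero only if $Y$ contains all non-entry states of $\mcS^1$ and none of $\mcS^2$. Such a set $Y$ contains exactly $p$ of the $p+q$ entry states. Hence the $J\times J$ matrix $M$ has rank at most $\binom{p+q}{p}$.

Now partition $J$ greedily. Let $u_i$ be the largest time not yet assigned, and let $I_i$ consist of all unassigned $t$ with $M(t,u_i)=1$. Then $M(u_i,u_i)=1$, and $M(u_j,u_i)=0$ for $j>i$. This triangular submatrix is nonsingular, so there are at most $\binom{p+q}{p}$ classes. The values on $Z$ are constant throughout $J$. So Lemma \ref{lem:segment} applies with $u=u_i$, $I=I_i\setminus\{u_i\}$ and $\mcK=\emptyset$, and gives $|I_i|=O(nm\log n)$.
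\end{proof}

\begin{thm}\label{thm:mixed}
On every TBDG, for every $\gamma\in(0,1)$, Algorithm \ref{alg} stops after
\[
O\Bigl(\tbinom{p+q}{p}\,n^3m^2\log^2n\Bigr)\ \text{iterations}
\qquad\text{and}\qquad
O\Bigl(\tbinom{p+q}{p}\,n^5m^{7/2}\log^{9/2}n\Bigr)\ \text{pivot steps}.
\]
In particular, it is strongly polynomial on games with $\min\{p,q\}=O(1)$ and on games with $p+q=O(\log n)$.
\end{thm}

\begin{proof}
For the iterations, use Lemma \ref{lem:discount} if $\eps>1/(8n)$, and Lemmas \ref{lem:blocks} and \ref{lem:rank} otherwise. Each response takes $O(n^2m^{3/2}\log^{5/2}n)$ pivot steps by Theorem \ref{thm:main}(i) and Remark \ref{rem:basic}(i). Finally, $\binom{p+q}{p}\le\min\{n^{\min\{p,q\}},2^{p+q}\}$.
\end{proof}

\begin{rem}
For every $h\ge2$, Mei \cite{mei} constructs a TBDG with $4h+2$ states on which the method takes $2^h-1$ iterations. Adding isolated states with self-loops changes neither this count nor $p+q$. So if $g(n)/\log n\to\infty$, the method is not polynomial on the games with $p+q\le g(n)$. Moreover, Theorem \ref{thm:mixed} gives the bound $2^nn^{O(1)}$ for every TBDG, whatever the number of actions. The worst case over all $n$-state games is therefore $2^{\Theta(n)}$.
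\end{rem}

\section{Summary of contributions}\label{sec:summary}

Without changing the algorithm, we have lowered the pivot bound for simple strategy iteration on TBDFGs from $O(n^6m^4\log^4n)$ to $O(n^3m^{5/2}\log^{7/2}n)$. The underlying iteration bound also improves the best previous bound for Dantzig's rule on deterministic MDPs, and it is tight up to logarithmic factors on dense forward games. Strong polynomiality extends to games whose mixed cycles have few entry states. Two questions remain open. For sparse forward games, our upper and lower bounds on the number of iterations differ by a factor of about $n/\sqrt m$. We also do not know whether the bound on the total number of pivot steps is tight.

\end{document}
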